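# Enforcing GAC* in Almost-Linear Time on a Flow-Based Global Cost Function with Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-based global cost function is usually propagated by alternating shortest path computations with cost projections. Lee and Leung ranked four consistency notions for such functions by strength: strong ∅IC, GAC\*, FDGAC\* and weak EDGAC\*. We ask whether the cost of enforcement follows the same order.

We consider one cost function together with the unary costs on its scope. The function is given by a network of size $m$ that satisfies Lee and Leung's conditions for projection-safety and has polynomially bounded integer data. We show that GAC\*, including all value pruning, can be enforced in deterministic time $m^{1+o(1)}$. The result also meets the requirements of weak EDGAC\*, except that values whose unary cost and lower bound sum to exactly $\top-1$ may lack full supports.

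Removing this exception is at least as hard as finding a minimum weight cycle in a directed graph, and so is computing the closure for the weaker strong ∅IC. Under the $k$-Cycle Hypothesis, neither task can be done in time $O(m^{2-\delta})$ for any $\delta>0$. For the soft variants of ALLDIFFERENT, GCC and SAME, we also give an elementary GAC\* algorithm that uses two minimum cost flow computations.

## 1. Introduction

Branch-and-bound search for weighted constraint satisfaction problems (WCSPs) depends on local consistencies, which move costs between cost functions to raise a lower bound and prune values. Lee and Leung (2012) brought these techniques to global cost functions represented by flow networks. They gave conditions, called $\mathcal{FB}$, under which a cost move only changes edge weights. They then obtained polynomial time algorithms for the hierarchy

$$\text{strong }\varnothing\text{IC} \;<\; \text{GAC}^* \;<\; \text{FDGAC}^* \;<\; \text{weak EDGAC}^*.$$

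Their discussion treats this hierarchy as a trade-off, in which a stronger consistency costs more per search node and repays the cost with a smaller search tree. *We ask what each of these consistencies really costs on a single flow-based function, and whether the stronger ones must cost more.*

The basic quantity is the min-marginal of a value, the least cost of a tuple containing it. Strong ∅IC inspects the min-marginals. GAC\* projects each of them before it computes the next, so each shortest path is sought in a different graph. Even with one shortest path computation per variable, a pass over a sparse network takes quadratic time, and pruning may force further passes.

We show that projection makes the task easier. On a network of size $m$ with polynomially bounded integer data, a whole pass of projections can be computed exactly in time $m^{1+o(1)}$. We maintain a positive circulation in the residual graph, and each partial projection decreases a potential function of small range. This argument does not survive the deletion of a value during the pass. We therefore cap each projection one unit short of pruning, and show that all deletions can be made at the end without destroying a support.

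Table 1 summarizes the results. Unless minimum weight cycles can be found in almost-linear time, GAC\* is strictly cheaper than both of its neighbours in the hierarchy.

| Task | Result |
|---|---|
| Strong ∅IC closure; GAC in the reified approach | At least as hard as minimum weight cycle |
| GAC\* and weak EGAC\*, with full supports for all values below $\top-1$ | Time $m^{1+o(1)}$ |
| FDGAC\* or weak EDGAC\*, when every value is in a feasible tuple | Time $m^{1+o(1)}$ |
| FDGAC\* or weak EDGAC\*, in general | At least as hard as minimum weight cycle; at most one all-pairs shortest paths computation plus $m^{1+o(1)}$ |

Table 1: Results for one $\mathcal{FB}$ function with unary costs and polynomially bounded integer data.

Strength is a property of the resulting problem, and does not mean that more values are pruned. Our GAC\* algorithm can keep values that the strong ∅IC closure deletes, as Example 1 shows.

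Section 2 fixes the definitions, and Section 3 reviews related work. Section 4 proves the results of Table 1. Section 5 gives the elementary algorithm for common global cost functions, and Section 6 concludes.

## 2. Background

We recall the consistency notions, the networks, and two results on flows.

### 2.1 Weighted Constraint Satisfaction

**Definition 1** A *local problem* has variables $S=\{x_1,\dots,x_r\}$ with finite domains $D(x_i)$, an upper bound $\top$, and non-negative integer cost functions $W_\varnothing$, $W_1,\dots,W_r$ and $W_S$. The cost of a tuple $\ell$ is
$$W_\varnothing+\sum_i W_i(\ell_i)+W_S(\ell).$$
A tuple is *feasible* if its cost is below $\top$. A value is *infeasible* if it occurs in no feasible tuple. Two problems are *equivalent* if they have the same feasible tuples with the same costs.

Like Lee and Leung in their network computations, we use ordinary integer arithmetic and do not truncate at $\top$. The *min-marginal* of $v\in D(x_i)$ is
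$$M(i,v)=\min\{W_S(\ell)\mid \ell_i=v\}.$$
A *projection* of $\alpha\le M(i,v)$ subtracts $\alpha$ from $W_S(\ell)$ for all $\ell$ with $\ell_i=v$, and adds $\alpha$ to $W_i(v)$. An *extension* is the reverse move.

**Definition 2** (Lee & Leung, 2012) A tuple $\ell$ with $\ell_i=v$ is a *simple support* of $v$ if $W_S(\ell)=0$. It is a *full support* if also $W_j(\ell_j)=0$ for all $j>i$. A local problem is:

- *NC\** if $W_\varnothing+W_i(v)<\top$ for all values, and each variable has a value of unary cost zero;
- *GAC\** if it is NC\* and every value has a simple support;
- *FDGAC\** if it is NC\* and every value has a full support;
- *weak EGAC\** if it is NC\* and some tuple $\ell$ has $W_S(\ell)=0$ and $W_i(\ell_i)=0$ for all $i$;
- *weak EDGAC\** if it is both FDGAC\* and weak EGAC\*.

Cost-providing partitions do not appear, because a single function admits only one. To *enforce* one of these notions is to output an equivalent local problem that satisfies it, or to report correctly that no tuple is feasible. Both projections and extensions may be used.

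The *strong ∅IC closure* is the output of Lee and Leung's Algorithm 3. That algorithm moves costs only into $W_\varnothing$, and deletes $v$ whenever $W_\varnothing+W_i(v)+M(i,v)\ge\top$. The *reified approach* (Petit, Régin, & Bessière, 2000) bounds each function by a cost variable and enforces GAC on the resulting hard constraints. If all unary costs are zero and $\min W_S=0$, both delete exactly the infeasible values.

### 2.2 Flow-Based Projection-Safe Cost Functions

We consider networks with integer weights and non-negative integer demands and capacities. A *flow* is an integral feasible $(s,t)$-flow of maximum value.

**Definition 3** (after Lee & Leung, 2012, Definition 15) An *$\mathcal{FB}$ network* for $W_S$ is a network $(V,E)$ with an edge set $E_{i,v}$ for each value, such that:

1. each flow $f$ determines a tuple $\ell^f$, and every tuple arises in this way;
2. the total flow $f(E_{i,v})$ is 1 if $\ell^f_i=v$, and 0 otherwise;
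3. $W_S(\ell)=\min\{\mathit{cost}(f)\mid \ell^f=\ell\}$, up to a stored additive constant.

Its *size* is $m=|V|+|E|+\sum_{i,v}|E_{i,v}|$.

Condition 3 is the sense in which the network represents $W_S$ in Lee and Leung's Lemma 1. By that lemma, projecting $\alpha$ amounts to lowering the weights of $E_{i,v}$ by $\alpha$. The sets $E_{i,v}$ may be large and may overlap.

Throughout Section 4, the weights, capacities, unary costs and $\top$ are bounded in absolute value by $m^{O(1)}$. Running times count arithmetic operations.

### 2.3 Flow Theory

A *cycle* is a simple directed cycle. The *residual graph* of a flow has a forward arc for each edge below its capacity. It also has a backward arc, of opposite weight, for each edge above its demand.

A *potential* $\pi$ gives the arc $e=(p,q)$ the reduced weight $w^\pi_e=w_e+\pi_p-\pi_q$. It is *feasible* if all reduced weights are non-negative. A feasible potential exists if and only if there is no negative cycle.

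Let $\mathcal K$ be the time to compute a minimum cost flow with optimal integer potentials, in a network of size $O(m)$. For polynomially bounded data, $\mathcal K=m^{1+o(1)}$ deterministically (Chen et al., 2022; van den Brand et al., 2023).

We also use the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg (2024, Section 3). In its statement, circulations may have entries of either sign, and $\|\Delta\|_L=\sum_e L_e|\Delta_e|$.

**Theorem 1** (Chen et al., 2024) *There are $\kappa=m^{-o(1)}\le 1$ and a deterministic data structure with the following behaviour. It stores a graph with $m$ arcs, lengths $L_e>0$, gradients $g_e$ and a flow vector $y$. It has parameters $q,\Gamma,\varepsilon>0$ and supports two operations.*

- *An update changes $L_e$ and $g_e$ for one arc.*
- *`applyCycle()` either fails or succeeds. Failure certifies that $g^\top\Delta>-q\|\Delta\|_L$ for every non-zero circulation $\Delta$. On success, it adds to $y$ a circulation $\Delta$ with $g^\top\Delta=-\Gamma$ and $\|\Delta\|_L\le\Gamma/(\kappa q)$. It then returns a list containing every arc whose $y_e$ has moved by more than $\varepsilon/L_e$ since the arc was last listed or updated.*

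*Suppose that the stored numbers, the parameters, and the inverses of the lengths and parameters are polynomially bounded. Then initialization and $t$ adaptively chosen operations take time $\big(m+t+t\Gamma/(\kappa q\varepsilon)\big)m^{o(1)}$.*

The structure keeps $y$ in dynamic trees, so one entry $y_e$ can be read in time $m^{o(1)}$.

## 3. Related Work

Régin (2002) and van Hoeve, Pesant, and Rousseau (2006) filter flow-based constraints with costs by shortest paths in the residual graph. For cardinality constraints, Régin needs one computation per assigned value. Schmied and Régin (2024) avoid many of these in practice, with the same worst case. Lee and Leung's Theorem 8 spends one flow computation on each variable, and further shortest path computations on each value and each of its edges. Allouche et al. (2016) use dynamic programming for functions such as REGULAR, and Sewa et al. (2026) propagate ALLDIFFERENT through the assignment problem. We know of no earlier subquadratic bound for GAC\* on general $\mathcal{FB}$ networks.

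Filtering by reduced costs goes back to Focacci, Lodi, and Milano (1999). Claus, Cambazard, and Jost (2022) study how many dual solutions it needs to reach arc consistency. German, Briant, Cambazard, and Jost (2017) obtain arc consistency for constraints without costs from a single linear program. Section 5 is in the same spirit.

The potential reduction method of Section 4.2 comes from Chen et al. (2022). Van den Brand, Liu, and Sidford (2023) and Chen et al. (2024) extended it to detect when the optimum of a growing network first crosses a given threshold. We also borrow from Chen et al. (2024) the idea that a large flow on an arc certifies a cycle, which they use for strongly connected components. Our task differs in that it has one unknown threshold per value. Each must be found exactly and never overshot, while a whole set of arcs is lowered at once.

## 4. The Cost of the Consistency Notions

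We first express min-marginals by cycles and compute sequences of projections. We then treat GAC\*, the directional consistencies, and the lower bounds.

### 4.1 Min-Marginals and Residual Cycles

To *normalize* a local problem, extend all unary costs into $W_S$, compute a minimum cost flow $f^*$, and move $\min W_S$ into $W_\varnothing$. Now $W_\varnothing$ is the optimum, and if $W_\varnothing\ge\top$ we report infeasibility. Otherwise, put
$$\ell^*=\ell^{f^*},\qquad \theta=\top-1-W_\varnothing\ge0.$$
Thus $W_S(\ell^*)=0$, and $\theta$ is the largest unary cost that NC\* tolerates.

Let $R$ be the residual graph of $f^*$. For $v\ne\ell^*_i$, the edges of $E_{i,v}$ carry no flow, so they have no backward arcs. Let $A_{i,v}$ be the set of their forward arcs. A projection onto $v$ lowers the arcs of $A_{i,v}$ and no others. The values $\ell^*_i$ have min-marginal zero, so nothing is projected onto them.

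**Lemma 1** *After normalization and any sequence of projections, $R$ has no negative cycle. For $v\neq\ell^*_i$, no cycle contains two arcs of $A_{i,v}$, and $M(i,v)$ is the least weight of a cycle meeting $A_{i,v}$.*

**Proof:** Projections keep $W_S\ge0$ and leave the cost of $f^*$ unchanged. Hence $f^*$ remains optimal, and no cycle is negative.

Let $Z$ be a cycle meeting $A_{i,v}$. Sending one unit around $Z$ gives a flow $f$ with $f(E_{i,v})=|Z\cap A_{i,v}|$. By Definition 3, this number is 1 and $\ell^f_i=v$. Hence $M(i,v)\le w(Z)$.

Conversely, let $f$ attain $M(i,v)$. The difference $f-f^*$ decomposes into cycles of $R$ with total weight $M(i,v)$. All have non-negative weight, and one of them meets $A_{i,v}$. □

### 4.2 Computing a Sequence of Projections

Let $R$ be any directed graph with integer weights and no negative cycle. A *request* $(A,b)$ consists of an integer cap $b\ge0$ and an arc set $A$. The set must meet some cycle, and no cycle may contain two of its arcs. Let $\mu(A)$ be the current least weight of a cycle meeting $A$. The *answer* is $\alpha=\min(b,\mu(A))$, after which every arc of $A$ is lowered by $\alpha$.

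**Theorem 2** *Let $m$ bound the size of $R$ plus the total size of the requested sets, and let all weights and caps be bounded by $m^{O(1)}$. A sequence of requests can be answered exactly and online in deterministic total time $m^{1+o(1)}$.*

We set up the algorithm before giving the proof. Discard the arcs that lie on no cycle. By subdividing arcs and adding disjoint triangles of weight zero, we may assume that $R$ is simple and has exactly $m$ arcs. This changes $m$ by a constant factor. Put
$$U=\max\{50,\;m,\;1+\max_e|w_e|\},\qquad \eta=U^{-4},\qquad H=m(2+8\ln U)\le U^2,$$
where the weights are the initial ones.

We maintain a circulation $y>0$ and track the function
$$\Psi=\sum_e\Big((w_e+\eta)\,y_e-\ln y_e+\frac{\eta}{y_e}\Big).$$
Its partial derivative in $y_e$ is $w_e+\eta-\beta(y_e)$, where $\beta(z)=1/z+\eta/z^2$.

To initialize $y$, choose in each strongly connected component a root with an in-tree and an out-tree. For each arc $(p,q)$, send $\eta$ units from the root to $p$, along the arc, and back to the root. The resulting circulation satisfies $\eta\le y_e\le3m\eta$. It is computed in linear time by subtree sums.

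**Lemma 2** *Suppose that $y$ is a positive circulation, no cycle is negative, and $\Psi$ is at most its initial value. Then $\Psi$ has fallen by at most $H$, and*
$$0\le w^\top y\le H,\qquad \eta/H\le y_e\le 2H/\eta\quad\text{for all } e.$$

**Proof:** Initially $\sum_e(w_e+\eta)y_e\le3U^3\eta\le1$, so $\Psi\le m(2+4\ln U)$. For all $z>0$ we have $\eta z/2-\ln z\ge1+\ln(\eta/2)\ge-4\ln U$. Therefore
$$H\;\ge\;\Psi+4m\ln U\;\ge\; w^\top y+\sum_e\Big(\frac{\eta y_e}{2}+\frac{\eta}{y_e}\Big).$$
Since $y$ is a non-negative combination of cycles, $w^\top y\ge0$. All claims follow. □

We run the structure of Theorem 1 with
$$q=1/4,\qquad \varepsilon=\kappa/400,\qquad \Gamma=100\varepsilon^2.$$
Then $\Gamma/(\kappa q)=\varepsilon$. To *refresh* an arc $e$, record $\bar y_e:=y_e$ and $\bar w_e:=w_e$, and update the arc with
$$L_e:=\beta(\bar y_e),\qquad g_e:=\bar w_e+\eta-L_e.$$
All arcs are refreshed at the start. Algorithm 1 serves one request. While it runs, the weight of each arc in $A$ is, implicitly, its weight at the time of the call minus $\tau$.

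```
Function tighten(A, b)
1   τ := 0;
2   loop
3       while applyCycle() succeeds do refresh every listed arc;
4       h := min { L_e | e ∈ A };
5       if h < 1/(2H) then α := ⌈τ⌉; exit loop;
6       if τ + h/4 ≥ b then α := b; exit loop;
7       τ := τ + h/4;
8       refresh every e ∈ A with w̄_e − w_e > ε·L_e;
9   τ := α; store the new weights; refresh every e ∈ A;
10  return α;
```
**Algorithm 1**: Answering one request

**Proof of Theorem 2:** Let $\mu_0$ be the value of $\mu(A)$ at the time of the call. It is an integer, since all weights are integers between calls. Every cycle meeting $A$ contains exactly one arc of $A$, so the current value is $\mu=\mu_0-\tau$.

We show by induction that the hypotheses of Lemma 2 persist and that $\tau\le\min(b,\mu_0)$. The refresh rules ensure that, before each call of `applyCycle()` and at lines 4 to 7,
$$L_e|y_e-\bar y_e|\le\varepsilon,\qquad 0\le\bar w_e-w_e\le\varepsilon L_e. \tag{1}$$
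Since $L_e\ge1/\bar y_e$, this implies
$$y_e\ge(1-\varepsilon)\bar y_e\ge(1-\varepsilon)/L_e. \tag{2}$$

*A successful cycle step.* Here $\|\Delta\|_L\le\varepsilon$. By (1), every point $z$ between $y$ and $y+\Delta$ satisfies $|z_e-\bar y_e|\le2\varepsilon\bar y_e$. Thus $z>0$, and $|\beta(z_e)-L_e|\le5\varepsilon L_e$ because $\varepsilon\le1/400$. The partial derivative of $\Psi$ at $z$ therefore differs from $g_e$ by at most $6\varepsilon L_e$. By the mean value theorem, $\Psi$ changes by at most
$$g^\top\Delta+6\varepsilon\|\Delta\|_L\le-94\varepsilon^2.$$

*The case $h<1/(2H)$.* By (2), the arc $e$ attaining $h$ has $y_e>H$. Decompose $y$ into cycles. Those through $e$ have total multiplicity $y_e$ and weight at least $\mu$, and the others have non-negative weight. Hence $\mu y_e\le w^\top y\le H$, which gives $\mu<1$. So $\tau\le\mu_0<\tau+1$ and $\mu_0=\lceil\tau\rceil$. Since $b$ is an integer with $b\ge\tau$, line 5 returns $\min(b,\mu_0)$.

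*The case $h\ge1/(2H)$.* Let $Z$ be a cycle meeting $A$. The call of `applyCycle()` has just failed, so
$$\bar w(Z)+\eta|Z|-L(Z)=g(Z)>-L(Z)/4.$$
Using (1), $L(Z)\ge h$, and $\eta m\le U^{-3}\le1/(8H)\le h/4$, we obtain
$$w(Z)>(3/4-\varepsilon)L(Z)-\eta m\ge h/4.$$
Thus $\mu_0\ge\tau+h/4$. If line 6 exits, then $\mu_0\ge b$ and the answer $b$ is correct. Otherwise line 7 keeps $\tau\le\min(b,\mu_0)$ and creates no negative cycle. It lowers $\Psi$ by $(h/4)\sum_{e\in A}y_e$. By (2), applied to the arc attaining $h$, this is at least $1/8$.

*Line 9.* This line lowers weights without creating a negative cycle, so $\Psi$ does not increase. The weights are integers again, and the induction is complete.

*Running time.* By Lemma 2, the total decrease of $\Psi$ over all requests is at most $H$. So there are at most $H/(94\varepsilon^2)$ successful cycle steps and at most $8H$ executions of line 7. Each failed call is followed by line 7 or by the end of a request.

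Suppose line 8 refreshes $e$. Since the previous refresh of $e$, its weight has fallen by more than $\varepsilon L_e$, and (2) held at each of these decreases. The term $w_ey_e$ has therefore contributed at least $\varepsilon/2$ to the decrease of $\Psi$ at line 7. These contributions are disjoint for different refreshes, so line 8 performs at most $2H/\varepsilon$ refreshes in total. Line 9 performs $O(m)$ in total.

Lines 4 and 8 use two heaps on $A$, built at the start of the call. The first is keyed by $L_e$. The second is keyed by the value of $\tau$ beyond which $e$ must be refreshed. Each refresh changes one key in each heap.

All numbers stay polynomially bounded, by Lemma 2 and the bound on the caps. Since $H=O(m\log m)$ and $\varepsilon=m^{-o(1)}$, Theorem 1 gives total time $m^{1+o(1)}$. □

By Lemma 1, the answer to the request $(A_{i,v},b)$ is $\min(b,M(i,v))$. Hence the min-marginals of all values can be projected one after another, in any order, in almost-linear total time.

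### 4.3 Generalized Arc Consistency

Theorem 2 does not allow arcs to be deleted between requests. The following lemma shows that GAC\* does not need this.

**Lemma 3** *Suppose that projections applied to a normalized problem lead to a state in which $W_i(v)\le\theta$ for all values, with equality whenever $M(i,v)>0$. Deleting all values with $M(i,v)>0$ then gives an equivalent problem that is GAC\* and weak EGAC\*. No tuple with $W_S(\ell)=0$ is lost.*

**Proof:** A tuple through a deleted value costs at least $W_\varnothing+\theta+1=\top$, so the new problem is equivalent. All values of a tuple with $W_S(\ell)=0$ have min-marginal zero, so the tuple survives. Every remaining value lies in such a tuple, which is a simple support. The bound $W_i(v)\le\theta$ and the tuple $\ell^*$ give NC\* and weak EGAC\*. □

Each of these deletions can be carried out by standard operations: project one more unit onto the value, and let NC\* prune it.

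The values to delete can be found in linear time from a feasible potential. By Lemma 1, a value $v\neq\ell^*_i$ has $M(i,v)=0$ exactly when some arc of $A_{i,v}$ lies on a cycle of arcs of reduced weight zero. One computation of strongly connected components decides this for all values.

```
Procedure enforceCappedGAC*()
1   normalize the problem;
2   for i := 1 to r do
3       foreach v ∈ D(x_i) \ {ℓ*_i} do
4           W_i(v) := tighten(A_{i,v}, θ);     // a projection
5   compute a feasible potential; delete every value with M(i,v) > 0;
```
**Algorithm 2**: Enforcing GAC\* with capped projections

**Theorem 3** *Consider a local problem given by an $\mathcal{FB}$ network of size $m$ with polynomially bounded integer data. Algorithm 2 runs in deterministic time $m^{1+o(1)}$. It either reports correctly that no tuple is feasible, or returns an equivalent problem such that:*

1. *the problem is GAC\* and weak EGAC\*, and $W_\varnothing$ is its optimum;*
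2. *every value with $W_\varnothing+W_i(v)\le\top-2$ has a full support;*
3. *if the input has no infeasible value, the problem is weak EDGAC\*.*

**Proof:** Lines 1 and 5 take time $O(\mathcal K+m)$, and Theorem 2 bounds lines 2 to 4. Min-marginals never increase during the loop. Each value receives either $\theta$ or its whole min-marginal, and in the second case its min-marginal stays zero. So Lemma 3 applies, which proves item 1.

Suppose that $v\in D(x_i)$ receives its whole min-marginal. Immediately afterwards, some tuple $\ell$ has $\ell_i=v$ and $W_S(\ell)=0$. For each $j>i$, the value $\ell_j$ then has min-marginal zero when its turn comes, and receives nothing. By Lemma 3, $\ell$ survives line 5, so it is a full support of $v$. The values $\ell^*_i$ have the full support $\ell^*$. Every value with $W_i(v)<\theta$ is of one of these two kinds, which proves item 2.

If no value is infeasible, then $M(i,v)\le\theta$ for all values after normalization, and hence at all later times. Every value then receives its whole min-marginal, which proves item 3. □

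**Example 1** Let $D(x_1)=D(x_2)=\{a,b\}$ and $\top=2$, with no unary costs. Let $W_S(a,b)=0$, $W_S(b,a)=2$ and $W_S(a,a)=W_S(b,b)=3$. Then $\theta=1$. Algorithm 2 sets $W_1(b)=W_2(a)=1$, which makes $(b,a)$ a simple support. The result is GAC\* and no value is deleted. The value $b$ of $x_1$ sits at $\top-1$ and has no full support. The strong ∅IC closure of the original problem deletes both $b\in D(x_1)$ and $a\in D(x_2)$.

### 4.4 Full Directional and Existential Directional Consistency

By item 3 of Theorem 3, the only obstacle to the stronger consistencies is the presence of infeasible values.

**Theorem 4** *Under the assumptions of Theorem 3, weak EDGAC\*, and hence FDGAC\*, can be enforced in time $m^{1+o(1)}$ plus the time to find the infeasible values. Beyond time $m^{1+o(1)}$, finding them requires at most one all-pairs shortest paths computation in $R$, or alternatively $2r$ runs of Dijkstra's algorithm.*

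**Proof:** Normalize, and delete the infeasible values by setting the capacities of their edges to zero. The flow $f^*$ remains a flow, and the result is an $\mathcal{FB}$ network on the smaller domains. No feasible tuple is lost, so no remaining value is infeasible. Now apply item 3 of Theorem 3.

After normalization, the infeasible values are those with $M(i,v)>\theta$. By Lemma 1,
$$M(i,v)=\min_{(p,q)\in A_{i,v}}\big(w_{(p,q)}+\mathit{dist}(q,p)\big),$$
so all-pairs distances suffice.

For the second method, let $(p_i,q_i)$ be the backward arc of the unique edge of $E_{i,\ell^*_i}$ that carries flow. Every cycle meeting $A_{i,v}$ contains this arc, because augmenting along the cycle must empty $E_{i,\ell^*_i}$. Conversely, a closed walk through an arc of $A_{i,v}$ splits into non-negative cycles, one of which meets $A_{i,v}$. Therefore
$$M(i,v)=\min_{(p,q)\in A_{i,v}}\big(w_{(p_i,q_i)}+\mathit{dist}(q_i,p)+w_{(p,q)}+\mathit{dist}(q,p_i)\big).$$
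For each variable with at least two values, we need only the distances from $q_i$ and to $p_i$. Dijkstra's algorithm computes these on the reduced weights. □

### 4.5 Lower Bounds

The exception in Theorem 3 concerns a single cost level. We now show that removing it requires solving a shortest cycle problem, whatever equivalent problem the algorithm chooses to output.

**Theorem 5** *Let $J$ be a directed graph without loops or parallel arcs, with $n\ge2$ vertices, $m'$ arcs and positive integer weights. Let $B$ be a positive integer. For each task below, we can build in linear time a local problem with an $\mathcal{FB}$ network of size $O(n+m')$, such that $J$ has a cycle of weight at most $B$ if and only if some output domain has more than one value:*

1. *enforcing FDGAC\* or weak EDGAC\*, for any variable order;*
2. *computing the strong ∅IC closure, or enforcing GAC in the reified approach.*

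*In item 1, $W_S$ is SOFT_ALLDIFFERENT$^{dec}$ with each violation charged $\top$.*

**Proof:** We use the standard correspondence between permutations and sets of disjoint cycles. Let $\top=B+1$ and $W_\varnothing=0$. For each vertex $u$, create a variable $x_u$ whose domain consists of $u$ and its out-neighbours. Put $W_u(u)=0$, and let $W_u(v)$ be the weight of the arc $(u,v)$. Let $W_S$ be $\top$ times the number of pairs of variables with equal values.

The usual network for this function has unit capacity edges from $s$ to each variable, and from each variable to its values. A value that occurs in $j$ domains has $j$ unit capacity edges to $t$, of weights $0,\top,\dots,(j-1)\top$. The size is $O(n+m')$.

The feasible tuples are the permutations whose non-trivial cycles are cycles of $J$ with total weight at most $B$. The identity is always feasible. A second feasible tuple exists if and only if $J$ has a cycle of weight at most $B$.

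For item 1, consider any equivalent local problem that is FDGAC\*. If there are two feasible tuples, some domain has two values. Conversely, let $x_i$ be the first variable in the order that has two values. Each earlier variable has a single value, whose unary cost is zero by NC\*. A full support of $v\in D(x_i)$ therefore costs exactly $W_\varnothing+W_i(v)$, which is below $\top$ by NC\*. The two values of $x_i$ thus give two feasible tuples. Weak EDGAC\* implies FDGAC\*, so the same argument covers it.

For item 2, build the same problem with the unary costs placed on the edges of the network. Then all unary costs are zero and $\min W_S=0$. Both procedures delete exactly the infeasible values. □

Binary search on $B$ shows that, for polynomially bounded weights, $O(\log n)$ calls to any of these tasks find the minimum weight of a cycle. On dense graphs, that problem is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams & Williams, 2018). Theorems 4 and 5 place FDGAC\* and weak EDGAC\* between the two problems, without any hypothesis.

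For general networks we use the *$k$-Cycle Hypothesis* (Ancona et al., 2019). It asserts that for every $\delta>0$ there is a $k$ such that no algorithm, even a randomized one, detects a cycle of length $k$ in a directed graph with $m$ arcs in time $O(m^{2-\delta})$.

**Corollary 1** *Under the $k$-Cycle Hypothesis, no task in Theorem 5 can be done in time $O(m^{2-\delta})$, for any $\delta>0$. This holds even if $\top$ is a constant depending only on $\delta$.*

**Proof:** We use colour coding (Alon, Yuster, & Zwick, 1995). Remove isolated vertices and colour the others at random from $\mathbb Z_k$. Keep only the arcs from colour $c$ to colour $c+1$, and give them weight 1. Every remaining cycle has length divisible by $k$. A fixed cycle of length $k$ survives with probability at least $k^{-k}$. Applying Theorem 5 with $B=k$ to a constant number of colourings therefore detects a cycle of length $k$ with constant probability. □

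For FDGAC\* and weak EDGAC\* this exponent is tight, since Theorem 4 gives time $m^{1+o(1)}+O(rm\log m)$ and $r\le m$.

## 5. An Elementary Algorithm for Common Global Cost Functions

The factor $m^{o(1)}$ in Theorem 1 is too large for use in a solver. In the networks of Lee and Leung for the soft variants of ALLDIFFERENT, GCC and SAME, however, each value has a single edge of its own. In that case any minimum cost flow algorithm can replace Algorithm 1.

**Theorem 6** *Suppose that the sets $E_{i,v}$ of an $\mathcal{FB}$ network are distinct singletons. Then GAC\* and weak EGAC\* can be enforced together, with $W_\varnothing$ equal to the optimum, in time $2\mathcal K+O(m)$.*

**Proof:** Normalize with the first flow computation. Each set $A_{i,v}$ is now a single arc. Let $\Lambda$ be the set of these arcs, and let $k=|\Lambda|$.

Give every arc of $R$ capacity $k+1$. For each $a\in\Lambda$, add a parallel copy of capacity 1 and weight $w_a-\theta$. With the second computation, find a minimum cost circulation in this network and an optimal integer potential $\pi$.

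Decompose an optimal circulation into unit cycles, and drop those that use no copy. The dropped cycles have non-negative weight, and at most $k$ cycles remain. So some optimal circulation saturates no arc of $R$. By complementary slackness, $\pi$ is feasible for $R$.

For potentials feasible for $R$, the dual objective is $\sum_{a\in\Lambda}\min(0,w^\pi_a-\theta)$. Hence, among these potentials, $\pi$ maximizes
$$\Phi(\pi)=\sum_{a\in\Lambda}\min(\theta,w^\pi_a).$$

Project $\lambda_a=\min(\theta,w^\pi_a)$ onto the value of each $a\in\Lambda$. The potential $\pi$ stays feasible throughout, so $f^*$ stays optimal and $W_S$ stays non-negative. The projections are therefore valid.

Suppose that afterwards some $a$ has $\lambda_a<\theta$ and a positive min-marginal. One more unit can then be projected, and by Lemma 1 the resulting weights have a feasible potential $\pi'$. With respect to the weights before any projection, $\pi'$ is feasible and satisfies
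$$w^{\pi'}_{a'}\ge\lambda_{a'}\ \text{ for all }a'\in\Lambda,\qquad w^{\pi'}_a\ge\lambda_a+1.$$
This gives $\Phi(\pi')>\Phi(\pi)$, a contradiction.

So Lemma 3 applies. Since $\pi$ is feasible for the new weights, the values to delete are found in linear time. □

Unlike Theorem 3, this algorithm makes no guarantee about full supports. It does not cover SOFT_REGULAR, where one value labels many edges. Theorem 3 applies to that function.

## 6. Conclusion and Remarks

We have three main results for one $\mathcal{FB}$ function with polynomially bounded integer data. First, a whole pass of exact projections takes almost-linear time. With caps, this yields GAC\*, weak EGAC\*, and full supports for all values below $\top-1$. Second, the remaining step to FDGAC\* or weak EDGAC\* reduces to finding the infeasible values. It is at least as hard as finding a minimum weight cycle, and so is the strong ∅IC closure. Third, two minimum cost flow computations give GAC\* for the soft variants of ALLDIFFERENT, GCC and SAME.

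These bounds concern the revision of one function. In a larger WCSP, a revision leaves the simple supports of the other functions intact unless a value is deleted. So one revision per function gives GAC\* when nothing is pruned.

We leave three questions open. The first is whether an almost-linear bound holds for GAC\* when deletions travel between several functions. The second is whether Theorem 2 has an elementary near-linear algorithm. The third is experimental: we have not measured whether the cheaper revision of Theorem 6 makes up for the values that it keeps.
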